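# Short Convergence Proofs for Continuous-Time Penalty Methods in Nonsmooth Strongly Monotone Generalized Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article gives short proofs of the convergence theorems of Sun and Hu for penalty dynamics in nonsmooth, strongly monotone games with jointly convex constraints. Under a Slater condition and for a large enough ℓ₁ penalty parameter, the centralized dynamics converge exponentially to the unique normalized Nash equilibrium. Under the same hypotheses and on a connected undirected graph, the distributed dynamics enter and remain in any prescribed neighborhood of that equilibrium if the action gain is small enough. How small depends on the neighborhood and on a bound for the initial state, as in the original proof, and an example shows that the latter dependence is unavoidable. Exactness of the penalty follows from one step toward a strictly feasible region, without Lagrange multipliers or an existence theorem for variational inequalities. The distributed theorem follows from one energy identity on one compact set. The same arguments cover the squared ℓ₂ penalty for smooth constraints. Two of the original hypotheses, compactness of the feasible set and a lower bound on the gain coefficients, are not needed.**

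***Index Terms*—Differential inclusions, exact penalty, generalized Nash equilibrium, monotone maps, practical convergence.**

## I. Introduction

### A. Literature Review

*1) Penalty Dynamics for Generalized Games:* In a generalized Nash equilibrium problem (GNEP), the players are coupled through their constraints as well as their costs [1]. Sun and Hu [2] proposed continuous-time penalty dynamics for nonsmooth, strongly monotone problems of this kind. They call two statements main results: exponential convergence of a centralized law [2, Th. 1], and practical convergence of a distributed law [2, Th. 3] built on the estimator of Ye and Hu [3]. Related work treats regularized penalties [4], primal-dual dynamics [5], and discrete-time penalty schemes [6]. These are different algorithms, and the analyses in [5] and [6] require a Lipschitz game map. We know of no later proof of the theorems of [2].

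*2) Existing Methods of Proof:* The centralized proof in [2] first solves two variational inequalities by an existence theorem of Fang and Peterson [7]. It then obtains a Lagrangian saddle point from the multiplier theory in [8], and compares the two solutions following Kokurin [9]. The distributed proof adapts the singular perturbation analysis of Sanfelice and Teel [10]. It uses a reduced system, a boundary-layer system, a perturbation lemma, and separate estimates for small and large estimation errors.

There are two evident shortcuts. One can insert the Karush–Kuhn–Tucker multipliers directly into the penalized inclusion, and one can appeal to a general singular perturbation theorem. The first still needs both the existence theorem and the multiplier theorem. The second only moves the two-time-scale analysis into a citation.

### B. Motivation and Contribution

Our aim is to prove both main results without any of these tools. Beyond elementary analysis and Banach's fixed-point theorem, the convergence proofs use only the two textbook facts stated in Section II. Theorems 1–4 below are numbered as their counterparts in [2]. The contributions are the following.

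1) The centralized argument is run in the opposite order. The flow is a contraction and therefore has a rest point. One chain of inequalities, (14), shows that this point is feasible and hence is the equilibrium. Existence of the equilibrium is thus a by-product, and the penalty threshold involves no unknown multiplier.
2) The singular perturbation analysis is replaced by the identity $\dot V=-\varepsilon p-q$, in which $q\ge0$, and $p>0$ wherever $q=0$ away from the equilibrium. No cross term or eigenvalue has to be estimated.
3) We prove that the game map is upper semicontinuous, a step for which the reason given in [2] is insufficient. We also show that the distributed theorem cannot be made uniform over all initial states.

The underlying devices are classical, and the contribution is their use to shorten this proof. Contraction of monotone flows is standard [11]. Proving exactness by moving toward a Slater point goes back to Zangwill [12], and Ba and Pang [13] use related descent conditions for games. The compactness argument is that of the Finsler–Debreu lemma [14], [15], a version of which Teel and Praly [16] used for semiglobal stabilization. Lemma 1 combines Minty's testing argument [17] with the local boundedness of monotone maps [18], which we reprove. Our Lyapunov function is a reweighting of the one in [2].

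## II. Notations and Preliminaries

We write $\|\cdot\|$ and $\|\cdot\|_1$ for the Euclidean and ℓ₁ norms, $[a]_+=\max\{a,0\}$, and $\partial$ for the convex subdifferential. A set-valued map $A$ is *$\rho$-strongly monotone* if
$$\langle u-v,x-z\rangle\ge\rho\|x-z\|^2\quad\text{whenever } u\in A(x),\ v\in A(z).$$
It is *monotone* if this holds with $\rho=0$.

Call a set-valued map *regular* if its values are nonempty and convex and its graph over every compact set is compact. The last condition means that the map is locally bounded and has a closed graph. Continuous functions are regular. Regularity is preserved by sums, Cartesian products, and composition with affine maps on either side.

A *solution* of $\dot x\in G(x)$ is a locally absolutely continuous function that satisfies the inclusion almost everywhere. It is always taken on a maximal forward interval.

*Fact 1 ([19, Secs. 10, 23, 24]):* A convex function $\mathbb R^n\to\mathbb R$ is continuous, and its subdifferential is regular and monotone. The subdifferential of a finite sum of such functions is the sum of their subdifferentials.

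*Fact 2 ([20, §7]):* If $G$ is regular, then $\dot x\in G(x)$ has a solution from every initial point, and every bounded solution is defined on $[0,\infty)$.

For regular $G$, the closed convex hulls of the images of balls about $x$ decrease to $G(x)$ as the radius tends to zero. Hence every Filippov solution of an equation whose right-hand side is a selection of $G$ solves $\dot x\in G(x)$. Our theorems concern all solutions of the inclusions, so they cover the Filippov solutions in [2].

## III. Problem Formulation

Player $i\in\{1,\dots,N\}$ chooses $x_i\in\mathbb R$ to solve
$$\min_{x_i} f_i(x_i,x_{-i})\quad\text{subject to}\quad (x_i,x_{-i})\in\Omega, \tag{1}$$
where $f_i:\mathbb R^N\to\mathbb R$ and
$$\Omega=\{x\in\mathbb R^N:\ g_l(x)\le0,\ l=1,\dots,n_g,\ \ h(x)=0\}.$$
Private and shared inequalities are listed together. A private one is a function $g_l$ that depends on a single coordinate.

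*Assumption 1:* Each $f_i(\cdot,x_{-i})$ is convex.

*Assumption 2:* Each $g_l:\mathbb R^N\to\mathbb R$ is convex, $h:\mathbb R^N\to\mathbb R^{n_h}$ is affine, and $\Omega\neq\emptyset$.

*Assumption 3:* With $F_i(x)=\partial_{x_i}f_i(x)$, the map $F(x)=F_1(x)\times\dots\times F_N(x)$ is $\rho$-strongly monotone on $\mathbb R^N$ for some $\rho>0$.

The *Slater condition* asks for a point $\hat x$ with $h(\hat x)=0$ and $g_l(\hat x)<0$ for all $l$. It is implied by the strong Slater condition used in [2].

A *normalized Nash equilibrium*, also called a variational equilibrium, is a point $x^*\in\Omega$ for which some $u^*\in F(x^*)$ satisfies
$$\langle u^*,z-x^*\rangle\ge0\quad\text{for all } z\in\Omega. \tag{2}$$
Remark 2 gives the equivalent description by common multipliers.

Such a point is a Nash equilibrium of (1), since $z=(z_i,x^*_{-i})\in\Omega$ gives $f_i(z)-f_i(x^*)\ge u_i^*(z_i-x_i^*)\ge0$. There is at most one. Indeed, if $x'$ is another, testing each point against the other in (2) and adding gives $\rho\|x^*-x'\|^2\le0$.

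## IV. Centralized Approaches and Convergence

### A. The ℓ₁ Penalty Dynamics

The convex function
$$P(x)=\sum_l[g_l(x)]_++\|h(x)\|_1$$
vanishes exactly on $\Omega$. By Fact 1, $\partial P$ is the map called $\Phi$ in [2]. The centralized law with penalty parameter $\alpha>0$ is therefore
$$\dot x\in-F(x)-\alpha\,\partial P(x). \tag{3}$$

*Lemma 1:* Under Assumptions 1 and 3, $F$ is regular.

*Proof:* See Appendix A. ■

*Remark 1:* In [2], upper semicontinuity of $F$ is attributed to Assumption 1. That assumption alone does not suffice, as $f_1=x_1\operatorname{sgn}x_2$ shows. By Lemma 1, monotonicity supplies what is missing, so no hypothesis has to be added.

*Lemma 2:* Let $A$ be regular and $\rho$-strongly monotone on $\mathbb R^N$, with $\rho>0$. Then exactly one point $\bar x$ satisfies $0\in A(\bar x)$, and every solution of $\dot x\in-A(x)$ obeys
$$\|x(t)-\bar x\|\le e^{-\rho t}\|x(0)-\bar x\|\quad\text{for all } t\ge0.$$

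*Proof:* Fix $a\in A(0)$. Along a solution, $\frac12\frac{d}{dt}\|x\|^2\le\|a\|\|x\|-\rho\|x\|^2$. Solutions are therefore bounded and exist on $[0,\infty)$. Any two solutions satisfy $\frac{d}{dt}\|x-z\|^2\le-2\rho\|x-z\|^2$. So solutions are unique, and the time-$t$ map $S_t$ has Lipschitz constant $e^{-\rho t}$.

Let $\bar x$ be the unique fixed point of $S_1$. Since $S_1S_t\bar x=S_tS_1\bar x=S_t\bar x$, we have $S_t\bar x=\bar x$ for all $t$. Thus $0\in A(\bar x)$. The Lipschitz bound gives the stated estimate, which also excludes any other zero. ■

### B. Exactness of the ℓ₁ Penalty

Under the Slater condition, choose a closed ball $B$ of positive radius about $\hat x$ and a number $\gamma>0$ such that
$$g_l\le-\gamma\ \text{ on } B\ \text{ for all } l,\qquad h(B)\supseteq\{b\in h(\mathbb R^N):\|b\|_1\le\gamma\}. \tag{4}$$
This is possible because the $g_l$ are continuous and $d\mapsto h(\hat x+d)$ is a linear map onto the subspace $h(\mathbb R^N)$. By Lemma 1, there is $M>0$ with $\|v\|\le M$ for all $v\in F(B)$. Set
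$$\alpha^*=\frac{M^2}{4\rho\gamma}. \tag{5}$$

*Lemma 3:* Let Assumptions 1–3 and the Slater condition hold, and let $\alpha>\alpha^*$. If $0\in F(x)+\alpha\,\partial P(x)$, then $x$ is a normalized Nash equilibrium.

*Proof:* See Appendix B. ■

### C. Main Result

*Theorem 1:* Under Assumptions 1–3 and the Slater condition, game (1) has a unique normalized Nash equilibrium $x^*$. For every $\alpha>\alpha^*$, we have $0\in F(x^*)+\alpha\,\partial P(x^*)$, and every solution of (3) satisfies
$$\|x(t)-x^*\|\le e^{-\rho t}\|x(0)-x^*\|\quad\text{for all } t\ge0.$$

*Proof:* By Lemma 1 and Fact 1, $F+\alpha\,\partial P$ is regular and $\rho$-strongly monotone. Lemma 2 gives a zero that attracts all solutions at the stated rate. By Lemma 3, this zero is a normalized Nash equilibrium, and by Section III there is no other. ■

*Remark 2:* Rosen [1] describes normalized equilibria by multipliers. With equal weights, the condition is that $x\in\Omega$ and
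$$0\in F(x)+\sum_l\lambda_l\,\partial g_l(x)+\sum_s\mu_s\nabla h_s,\qquad \lambda_l\ge0,\quad\lambda_lg_l(x)=0.$$
This implies (2) by the subgradient inequality. Conversely, expanding $0\in F(x^*)+\alpha\,\partial P(x^*)$ by the rule for the subdifferential of a maximum gives such multipliers, with $\lambda_l,|\mu_s|\le\alpha$. The two descriptions therefore select the same point.

### D. The Squared ℓ₂ Penalty

If the $g_l$ are continuously differentiable, so is the convex function $Q(x)=\sum_l[g_l(x)]_+^2+\|h(x)\|^2$. The corresponding law is
$$\dot x\in-F(x)-\alpha\nabla Q(x). \tag{6}$$

*Theorem 2:* Let Assumptions 1–3 hold with continuously differentiable $g_l$. For each $\alpha>0$, all solutions of (6) converge exponentially, at rate $\rho$, to the unique zero $x_\alpha$ of $F+\alpha\nabla Q$. Every limit point of $x_\alpha$ as $\alpha\to\infty$ is the normalized Nash equilibrium.

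*Proof:* See Appendix C. ■

## V. Distributed Approaches and Convergence

The players communicate over a connected undirected graph with weights $a_{im}=a_{mi}\ge0$. Player $i$ keeps an estimate $y_i=(y_{i1},\dots,y_{iN})$ of $x$, with $y_{ii}=x_i$. For fixed gains $k_i,w_{ij}>0$, both distributed laws of [2] have the form
$$\dot x_i=-\varepsilon k_iu_i,\qquad \dot y_{ij}=-w_{ij}\sum_m a_{im}(y_{ij}-y_{mj})\quad(j\ne i). \tag{7}$$
They differ only in the choice of $u$. Denote the estimation errors by $e_{ij}=y_{ij}-x_j$, so that $e_{jj}=0$, and put $e=(e_{ij})_{i\ne j}$.

### A. The Penalty Subgradient Is Available

In this case the penalty is evaluated at the true action profile:
$$u\in\prod_iF_i(y_i)+\alpha\,\partial P(x). \tag{8}$$

*Theorem 3:* Let Assumptions 1–3 and the Slater condition hold, let the graph be connected and undirected, and fix $\alpha>\alpha^*$ and any gains $k_i,w_{ij}>0$. Put $\Delta=(x-x^*,e)$. For all $\eta,R>0$ there is $\varepsilon^*>0$ with the following property. For each $\varepsilon\in(0,\varepsilon^*)$ there is $T<\infty$ such that every solution of (7), (8) with $\|\Delta(0)\|\le R$ exists on $[0,\infty)$ and satisfies
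$$\|\Delta(t)\|\le\eta\quad\text{for all } t\ge T.$$

*Proof:* See Appendix D. ■

*Remark 3:* The condition $\min_ik_i\ge1/(2\rho)$ of [2, Th. 3] is not required. The statement of that theorem mentions only the dependence of $\varepsilon^*$ on $\eta$. Its proof and the abstract of [2] also let $\varepsilon^*$ depend on the initial condition. Section VI shows that the theorem would be false otherwise.

### B. The Penalty Subgradient Is Unavailable

In this case each player evaluates the smooth penalty at its own estimate:
$$u\in\prod_i\big(F_i(y_i)+\alpha\nabla_{x_i}Q(y_i)\big). \tag{9}$$

*Theorem 4:* Let Assumptions 1–3 hold with continuously differentiable $g_l$, let the graph be connected and undirected, and fix $\alpha,k_i,w_{ij}>0$. Then the conclusion of Theorem 3 holds for (7), (9), with $\Delta=(x-x_\alpha,e)$.

*Proof:* The right-hand side of (9) is a regular map of $\Delta$. When $e=0$ it equals $F(x)+\alpha\nabla Q(x)$, so it satisfies (15) with $x_\alpha$ in place of $x^*$. These are the only properties of (8) used in Appendix D. ■

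## VI. An Example

We give one game, satisfying all the hypotheses of [2, Th. 3], for which no $\varepsilon^*$ serves all initial states, whatever the values of $\alpha$ and $\eta$.

Choose radii $1\le r_n\to\infty$ and a $C^1$ function $\beta:[0,\infty)\to[1,\infty)$, constant near $0$, such that
$$0\le r\beta'(r)\le\tfrac18,\qquad \beta=n\ \text{ on }[r_n,6r_n],\quad n=1,2,\dots$$
The first condition only bounds the slope of $\beta$ as a function of $\log r$, so it suffices to space the $r_n$ widely.

Take two players with $a_{12}=k_i=w_{ij}=1$, the single constraint $g_1(x)=\frac12(\|x\|^2-1)$, and
$$F(x)=\beta(\|x\|)\,(x_1-3x_2,\ 3x_1+x_2).$$
The Jacobian satisfies $d^TDF(x)d\ge(1-\sqrt{10}/8)\|d\|^2$, so $F$ is strongly monotone with $\rho=\frac12$. Let $f_i$ be a primitive of $F_i$ in $x_i$, which is then convex in $x_i$. The origin is both a Slater point and the equilibrium $x^*$.

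Let $\mathrm i$ be the imaginary unit, and put $\zeta=x_1+\mathrm ix_2$ and $\nu=y_{21}+\mathrm iy_{12}$. As long as $\|x\|>1$ and $\|y_1\|,\|y_2\|\in[r_n,6r_n]$, system (7), (8) reads
$$\dot\zeta=-\varepsilon\big((n+\alpha)\zeta+3\mathrm in\nu\big),\qquad\dot\nu=\zeta-\nu. \tag{10}$$
For $n\ge2\alpha$, define $\omega\in(0,1]$ and $\varepsilon_n$ by
$$\omega+\frac1\omega=\frac{3n}{n+\alpha},\qquad\varepsilon_n=\frac{\omega^2}{n+\alpha}. \tag{11}$$
Then $3n\varepsilon_n=\omega(1+\omega^2)$, and substitution shows that
$$\zeta(t)=3r_n\exp(-\mathrm i\omega t),\qquad\nu(t)=\frac{\zeta(t)}{1-\mathrm i\omega} \tag{12}$$
solves (10) for $\varepsilon=\varepsilon_n$.

Along (12), we have $(1+\omega^2)y_{12}=x_2+\omega x_1$ and $(1+\omega^2)y_{21}=x_1-\omega x_2$. These relations give $\|x\|/3\le\|y_i\|\le2\|x\|$, so the orbit lies in the region where (10) is valid. Thus, for gains $\varepsilon_n\to0$, the distributed law has periodic solutions at distance $3r_n\to\infty$ from $x^*$.

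## VII. Conclusion

For strongly monotone games with jointly convex constraints and a Slater point, the main theorems of Sun and Hu follow from a contraction, a descent step for the penalty, and an energy identity. The penalty threshold (5) depends only on $\rho$ and on data near the Slater point. The threshold $\varepsilon^*$ comes from compactness and, as in [2], is not given in closed form. In general it must depend on the size of the initial state.

## Appendix

### A. Proof of Lemma 1

The values of $F$ are nonempty and convex by Fact 1.

For local boundedness, let $r>0$ and fix one $v_z\in F(z)$ for each vertex $z$ of $[-r-1,r+1]^N$. Given $x\in[-r,r]^N$ and $u\in F(x)$, choose a vertex with $u_iz_i\ge0$ for all $i$. Monotonicity gives
$$\|u\|_1\le\langle u,z-x\rangle\le\langle v_z,z-x\rangle\le(2r+1)\|v_z\|_1,$$
and there are only finitely many vertices.

Now let $(x,u)$ be a limit of points of the graph. Monotonicity passes to the limit, so $\langle v-u,z-x\rangle\ge0$ whenever $v\in F(z)$. Taking $z=(x_i+t,x_{-i})$ shows that every subgradient $s$ at $t$ of the convex function
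$$\theta(t)=f_i(x_i+t,x_{-i})-u_it$$
satisfies $st\ge0$. Hence $\theta$ is nonincreasing for $t<0$ and nondecreasing for $t>0$. Being continuous, it is minimal at $0$, which says that $u_i\in F_i(x)$. This holds for each $i$, so the graph is closed. ■

### B. Proof of Lemma 3

Take $u\in F(x)$ with $-u\in\alpha\,\partial P(x)$. By the definition of a subgradient,
$$\alpha\big(P(x)-P(z)\big)\le\langle u,z-x\rangle\quad\text{for all } z\in\mathbb R^N. \tag{13}$$
If $x\in\Omega$, restricting (13) to $z\in\Omega$ gives (2), and we are done.

Suppose that $x\notin\Omega$. By (4), there is $z\in B$ with $h(z)=-\gamma h(x)/\|h(x)\|_1$. If $h(x)=0$, take $z=\hat x$ instead. For $z_t=x+t(z-x)$ and small $t>0$,
$$g_l(z_t)\le(1-t)g_l(x)-t\gamma,\qquad \|h(z_t)\|_1=\big[(1-t)\|h(x)\|_1-t\gamma\big]_+.$$
So, for small $t$, each of the terms $[g_l]_+$ and $\|h\|_1$ that is zero at $x$ stays zero, and each that is positive at $x$ falls by at least $t\gamma$. At least one is positive, whence $P(x)-P(z_t)\ge t\gamma$.

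Apply (13) at $z_t$, divide by $t$, and use strong monotonicity with any $v\in F(z)$:
$$\alpha\gamma\le\langle u,z-x\rangle\le\langle v,z-x\rangle-\rho\|z-x\|^2\le\frac{\|v\|^2}{4\rho}\le\alpha^*\gamma. \tag{14}$$
This contradicts $\alpha>\alpha^*$. ■

### C. Proof of Theorem 2

The first assertion is Lemma 2 for $A=F+\alpha\nabla Q$. The second follows by the usual limiting argument for penalties; see [6, Prop. 2] for the Lipschitz case.

Put $u_\alpha=-\alpha\nabla Q(x_\alpha)\in F(x_\alpha)$. As in (13),
$$0\le\alpha Q(x_\alpha)\le\langle u_\alpha,z-x_\alpha\rangle\quad\text{for all } z\in\Omega.$$
Suppose that $x_\alpha\to\bar x$ along a sequence $\alpha\to\infty$. By Lemma 1, $u_\alpha\to\bar u\in F(\bar x)$ along a subsequence. The displayed inequality then gives $Q(\bar x)=0$ and $\langle\bar u,z-\bar x\rangle\ge0$ for all $z\in\Omega$. Thus $\bar x$ lies in $\Omega$ and satisfies (2). ■

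### D. Proof of Theorem 3

Write $G(\Delta)$ for the right-hand side of (8). Since $x$ and the $y_i$ are affine in $\Delta$, Lemma 1 and Fact 1 show that $G$ is regular. Hence so is the right-hand side of (7), and Fact 2 applies. If $e=0$, then $G(\Delta)=F(x)+\alpha\,\partial P(x)$. This map is $\rho$-strongly monotone and has the zero $x^*$ by Theorem 1, so
$$e=0,\ \ u\in G(\Delta)\quad\Longrightarrow\quad\langle u,x-x^*\rangle\ge\rho\|\Delta\|^2. \tag{15}$$

*1) The identity.* Define
$$V(\Delta)=\sum_i\frac{(x_i-x_i^*)^2}{2k_i}+\sum_{i\ne j}\frac{e_{ij}^2}{2w_{ij}}.$$
For $i\neq j$, (7) gives $\dot e_{ij}=-w_{ij}\sum_ma_{im}(e_{ij}-e_{mj})+\varepsilon k_ju_j$. Therefore, almost everywhere along a solution,
$$\dot V=-\varepsilon\,p(\Delta,u)-q(\Delta)\quad\text{with } u\in G(\Delta), \tag{16}$$
where
$$p=\langle u,x-x^*\rangle-\sum_{i\ne j}\frac{k_j}{w_{ij}}u_je_{ij},$$
$$q=\sum_{i,j,m}a_{im}e_{ij}(e_{ij}-e_{mj})=\frac12\sum_{i,j,m}a_{im}(e_{ij}-e_{mj})^2\ge0.$$
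The terms with $i=j$ may be included in the first sum for $q$ because $e_{jj}=0$. The second expression uses $a_{im}=a_{mi}$. Both $p$ and $q$ are continuous and independent of $\varepsilon$.

If $q=0$, connectivity gives $e_{ij}=e_{jj}=0$ for all $i,j$. Then (15) yields $p\ge\rho\|\Delta\|^2$.

*2) The compact set.* Choose $0<c<C$ so that $V\le c$ implies $\|\Delta\|\le\eta$, and $\|\Delta\|\le R$ implies $V<C$. By regularity, the set
$$K=\{(\Delta,u):\ c\le V(\Delta)\le C,\ u\in G(\Delta)\}$$
is compact. On $K$ we have $\Delta\ne0$, so $q=0$ forces $p>0$. Thus $q$ is positive on the compact set $K\cap\{p\le0\}$, and there is $\varepsilon^*>0$ such that $\varepsilon^*|p|\le q$ on that set. For $0<\varepsilon<\varepsilon^*$, the continuous function $\varepsilon p+q$ is then positive on all of $K$. Let $\kappa>0$ be its minimum there.

By (16), $\dot V\le-\kappa$ at almost every time at which $c\le V\le C$. So $V$ cannot cross any subinterval of $[c,C]$ upward. A solution with $\|\Delta(0)\|\le R$ therefore stays in $\{V<C\}$ and exists for all $t\ge0$. It is in $\{V\le c\}$ by time $T=(C-c)/\kappa$ and never leaves that set. ■
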